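# The Size of Solved Forms for Monotone 0-1 Constraints and Finite Domains

Claude

*Autonomous unpublished manuscript*

#### Abstract

The solved form of a constraint set consists of its prime extended clauses. It reduces the entailment of a cardinality constraint to a domination test. We show that the largest solved form of a monotone set of 0-1 constraints in $n$ variables has $(1-o(1))2^{n-1}$ members. This size is reached by clauses that define facets of the convex hull of the solutions, so linear reasoning cannot replace them.

For variables with a fixed number $q\ge3$ of values, we show that the maximum number of prime implicates is $\Theta((q+1)^n/\sqrt n)$. This settles, up to a constant factor, the finite domain version of a problem of Chandra and Markowsky. For these domains the solved form can have $\Omega((q+1)^n/\log n)$ members. These constructions are probabilistic and place no bound on the number of input constraints. For unrestricted 0-1 constraints we obtain only partial bounds. Finally, recognizing a solved form is coNP-complete, even if all literals are positive.

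## Keywords

extended clauses, solved forms, prime implicates, set covering polytopes, finite domain constraints.

## 1 Introduction

An extended clause $L_1+\cdots+L_k\ge d$ requires at least $d$ of its literals to be true. Barth [Bar94] proposed these formulas as the basis of a complete 0-1 constraint solver. The solver maintains a *solved form*, namely all implied extended clauses that are not dominated by another implied one. Hooker's generalized resolution [Hoo92] computes this set, and Barth generates it directly for a single linear inequality. One attraction of the approach is that an extended clause can stand for exponentially many classical clauses.

The cost of such a solver depends on how large the solved form can become and on how hard it is to see that it has been reached. Later work on cardinality constraints and small coefficients, such as [LMMW18, Hoj20], studies the size of *some* equivalent system. We know of no earlier determination of the maximum size of the solved form.

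For classical clauses the solved form is the set of prime implicates. Its maximum size for monotone constraints is $\binom n{\lfloor n/2\rfloor}$, by Sperner's theorem [Spe28]. For arbitrary 0-1 constraints, Chandra and Markowsky [CM78] placed the maximum between $\Omega(3^n/n)$ and $O(3^n/\sqrt n)$. The example behind the lower bound goes back to Dunham and Fridshal [DF59]. To our knowledge this gap is still open; see also [Tal14]. Both upper bounds use the fact that prime implicates form an antichain, which is false for prime extended clauses.

The table shows the maximum sizes. In its third row $q$ is fixed and literals have the form $X\ne a$.

| Constraints | Prime implicates | Prime extended clauses |
|---|---|---|
| One linear 0-1 inequality | $\binom n{\lfloor n/2\rfloor}$ [Spe28] | $(1-o(1))\binom n{\lfloor n/2\rfloor}$ (Prop. 3.1) |
| Monotone 0-1 constraints | $\binom n{\lfloor n/2\rfloor}$ [Spe28] | $(1-o(1))2^{n-1}$ (Theorem 5.1) |
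| Domains of size $q\ge3$ | $\Theta((q+1)^n/\sqrt n)$ (Theorem 6.2) | $\Omega((q+1)^n/\log n)$, at most $(q+1)^n$ (Theorem 6.4) |
| Arbitrary 0-1 constraints | $\Omega(3^n/n)$, $O(3^n/\sqrt n)$ [CM78] | $\Omega(3^n/\sqrt n)$, at most $3^n$ (Prop. 7.1) |

Theorem 5.1 also has a polyhedral reading. There is a set covering polytope for which asymptotically half of all 0-1 vectors are facet normals, and one half is best possible. In the last row we halve the upper bound of Chandra and Markowsky, but we do not determine the order of either entry.

The paper proceeds as follows. Sect. 2 gives a local test for primality, and Sect. 3 applies it to one inequality. Sect. 4 introduces the main construction, which is used for monotone constraints in Sect. 5 and for finite domains in Sect. 6. Sect. 7 treats arbitrary 0-1 constraints and Sect. 8 the recognition problem. Sect. 9 concludes.

## 2 Preliminaries

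We consider $n$ variables, each with $q\ge2$ values. A *literal* has the form $X\ne a$. For the domain $\{0,1\}$ we write $X$ for $X\neq0$ and $\overline X$ for $X\ne1$. A *literal set* contains at most one literal per variable, so there are $(q+1)^n$ literal sets. We write $L+\ell$ and $L-\ell$ for adding and removing a literal. Asymptotic statements refer to $n\to\infty$ with $q$ fixed.

For an assignment $\alpha$, let $\alpha(L)$ be the number of true literals in $L$. An *extended clause* $L\ge d$, with $1\le d\le|L|$, is satisfied if $\alpha(L)\ge d$.

A clause $K\ge e$ *dominates* $L\ge d$ if it implies it. As in [Bar94, Lemma 2.5], this holds if and only if
$$|K\setminus L|\le e-d. \tag{1}$$
Sufficiency is clear. If (1) fails, make $K\setminus L$ true, make $L\setminus K$ false, and make exactly $\min(d-1,|K\cap L|)$ common literals true. This satisfies $K\ge e$ and violates $L\ge d$.

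Let $F$ be a nonempty set of assignments, the solutions of a constraint set. We put
$$\deg_F(L):=\min_{\alpha\in F}\alpha(L).$$
Adding a literal raises this degree by 0 or 1. The clause $L\ge d$ is *valid* if $d\le\deg_F(L)$. It is *prime* if it is valid and no other valid extended clause dominates it. The *solved form* of $F$ is the set of its prime extended clauses. A *prime implicate* is an inclusion-minimal $L$ with $\deg_F(L)\ge1$.

The following test adapts the reasoning of [Bar94, Theorem 4.9] to arbitrary $F$.

**Lemma 2.1** *An extended clause $L\ge d$ is prime if and only if $d=\deg_F(L)$ and*

*[a] $\deg_F(L-\ell)=d-1$ for every $\ell\in L$, and*

*[b] $\deg_F(L+\ell)=d$ for every literal $\ell$ on a variable not in $L$.*

PROOF: If a valid clause violates one of these conditions, it is dominated by a valid clause of the form $L\ge d+1$, $L-\ell\ge d$ or $L+\ell\ge d+1$.

Conversely, assume the conditions and let a valid $K\ge e$ dominate $L\ge d$. By (1) we have $\deg_F(K\cap L)\ge d$, so [a] gives $L\subseteq K$. If there were an $\ell\in K\setminus L$, then $\deg_F(L+\ell)\ge e-|K\setminus L|+1\ge d+1$, contrary to [b]. Hence $K=L$ and $e=d$. ∎

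A set $F\subseteq\{0,1\}^n$ is *monotone* if it is closed under changing a 0 to a 1. These are the solution sets of systems of positive clauses. A negative literal never changes the degree for such an $F$. Prime clauses therefore contain only positive literals, and we identify their left-hand sides with sets of variables.

Let $P_q(n)$ and $E_q(n)$ be the maximum numbers of prime implicates and of prime extended clauses, taken over all $F$. Stirling's formula gives
$$W_q(n):=\max_k\binom nk q^k=(1+o(1))\frac{(q+1)^{n+1}}{\sqrt{2\pi qn}}. \tag{2}$$

## 3 A Single Inequality

Barth's transformation outputs the solved form of one inequality. In the worst case it saves almost nothing over classical clauses. The upper bound below uses the known correspondence with minimal covers [BJ72].

**Proposition 3.1** *The largest solved form of a satisfiable linear 0-1 inequality in $n$ variables has $(1-o(1))\binom n{\lfloor n/2\rfloor}$ members.*

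PROOF: After negating and renumbering variables, the inequality says that the variables set to 0 have total weight at most $B$, with weights $c_1\ge\dots\ge c_n\ge0$. Then $r(L):=|L|-\deg_F(L)$ is the largest size of a subset of $L$ of weight at most $B$. Condition [a] says that removing a variable keeps $r$, and [b] says that adding one raises $r$.

Let $L\ge d$ be prime, and let $C$ consist of the last $r(L)+1$ variables of $L$. Its weight exceeds $B$. By [a], applied to the last variable, $C$ is minimal with this property. If $X_j$ is the first variable of $C$, then [b] forces $L=C\cup\{X_1,\dots,X_{j-1}\}$. Thus $C$ determines the clause, and Sperner's theorem gives the upper bound.

For the lower bound let $k=\lceil\log_2n\rceil$ and $B=\lfloor n/2\rfloor-1$. Put $c_i=k+2-i$ for $i\le k$ and $c_i=1$ otherwise. Let $C$ have weight exactly $B+1$ and first variable $X_j$ with $j\le k$. Put $L=C\cup\{X_1,\dots,X_{j-1}\}$.

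Then $r(L)=|C|-1$. Condition [a] holds because every proper subset of $C$ has weight at most $B$. Condition [b] holds because every $X_i\notin L$ is strictly lighter than $X_j$ and can replace it in $C$. So $L\ge j$ is prime, and it determines $C$.

Each of the $2^k-1$ nonempty subsets of $\{X_1,\dots,X_k\}$ has weight $O(\log^2n)$. It therefore extends to $(1+o(1))2^{-k}\binom n{\lfloor n/2\rfloor}$ such sets $C$. ∎

## 4 Counters

Lemma 2.1 imposes a condition for every variable. The next construction reduces these to a few conditions. Half of the variables are inspected by a *counter*, which essentially sees only how many literals of $L$ lie in that half. The count is then passed to a random structure on the other half.

Split the variables into halves $V_1,V_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Fix an integer $c$. For $h=1,2$ and $1\le k\le|V_h|$, fix

- a nonempty set $C_h(k)$ of assignments to $V_h$, the *counter*;
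- a literal set $D_h(k)$ on $V_h$ of size $k$, with $D_h(1)\subset D_h(2)\subset\cdots$;
- a list $\mathcal A_h$ of literal sets, the *patterns*, which does not depend on $k$.

**Definition 4.1** For $A\in\mathcal A_h$, let $F(h,A,k)$ consist of the assignments that lie in $C_h(k)$ on $V_h$ and falsify at most $c-|A\cap D_h(k)|$ literals of $A$ outside $V_h$. Let $F$ be the union of all sets $F(h,A,k)$.

Given a literal set $L$, let $L_h$ be its part on $V_h$, and put
$$K_h(k):=(L\setminus L_h)\cup D_h(k),\qquad g_h(k):=\min_{A\in\mathcal A_h}|A\cap K_h(k)|.$$
Note that $g_h(k+1)-g_h(k)$ is 0 or 1.

**Lemma 4.2** *If $|A\cap D_h(k)|\le c$, then*
$$\deg_{F(h,A,k)}(L)=\deg_{C_h(k)}(L_h)+\max\bigl(0,\ |A\cap K_h(k)|-c\bigr). \tag{3}$$
*Otherwise $F(h,A,k)$ is empty. Consequently, for nonempty $F$,*
$$\deg_F(L)\ge\min_{h,k}\bigl(\deg_{C_h(k)}(L_h)+g_h(k)\bigr)-c. \tag{4}$$

PROOF: The two halves are constrained independently. Outside $V_h$, the literals of $L\setminus A$ can be falsified without falsifying any literal of $A$. Of the literals in $A\cap(L\setminus L_h)$ we can falsify up to $c-|A\cap D_h(k)|$. This gives (3), and (4) follows by taking the minimum. ∎

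We shall use independent random patterns. Each relevant literal belongs to a pattern with probability $p$, independently for different variables. For $|K|=s$, the probability of $|A\cap K|=e$ is then $b(s,e):=\binom se p^e(1-p)^{s-e}$, and
$$\frac{b(s+1,e)}{b(s,e)}=\frac{(1-p)(s+1)}{s+1-e},\qquad \frac{b(s,e+1)}{b(s,e)}=\frac{p(s-e)}{(1-p)(e+1)}. \tag{5}$$
The second ratio decreases with $e$, and it will tend to infinity in the ranges we use. Hence, for large $n$,
$$\Pr[\,|A\cap K|\le e\,]\le2b(s,e). \tag{6}$$

Suppose also that $D\subseteq K$ has $(\frac12+o(1))s$ elements and that $c=(\frac34+o(1))e$. Given $|A\cap K|=e$, the mean of $|A\cap D|$ is $(\frac12+o(1))e$. Markov's inequality then gives, for large $n$,
$$\Pr[\,|A\cap K|=e\text{ and }|A\cap D|\le c\,]\ge b(s,e)/4. \tag{7}$$

## 5 Monotone Constraints

**Theorem 5.1** *The solved form of a nonempty monotone set $F\subseteq\{0,1\}^n$ has at most $2^{n-1}$ members. There are monotone sets $F$ with $(1-o(1))2^{n-1}$ prime extended clauses, each of which defines a facet of the full-dimensional polytope $\operatorname{conv}(F)$.*

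PROOF: If $L$ carries a prime clause, then $\deg_F(L+X)=\deg_F(L)$ by [b]. So $L+X$ violates [a]. Pairing the sets of variables along a fixed variable $X$ gives the upper bound.

For the lower bound fix $0<\varepsilon<1/2$ and put
$$\delta=n^{-1/4},\quad w=\sqrt n\ln n,\quad s_0=\lfloor n/2\rfloor,\quad e_0=\lfloor\delta n/2\rfloor,\quad c=\lfloor3e_0/4\rfloor .$$
Note that $w=o(e_0)$.

Let $C_h(k)$ consist of the assignments to $V_h$ with at most $k$ zeros. Let $D_h(k)$ be the first $k$ variables of $V_h$. A pattern contains each positive literal with probability $p=1-\delta$ and contains no negative literal. Choose $\xi$ uniformly in $[0,2]$, and let each $\mathcal A_h$ consist of
$$M=\lceil\delta^{-\xi}/b(s_0,e_0)\rceil$$
independent patterns. The set $F$ of Definition 4.1 is monotone.

**Suitable sizes.** For $|s-n/2|\le w+2$ and $|e-e_0|\le w+1$, the ratios in (5) are uniformly $(1+o(1))\delta$ and $(1+o(1))\delta^{-2}$. Put
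$$\lambda(s,e):=\log_{1/\delta}\frac{b(s,e)}{b(s_0,e_0)} .$$
Increasing $s$ by one changes $\lambda$ by $-1+o(1)$. Increasing $e$ by one changes it by $2+o(1)$.

Call a size $s$ with $|s-n/2|\le w$ *suitable* if some $e$ with $|e-e_0|\le w$ satisfies
$$-1+\varepsilon\le\xi+\lambda(s,e-1)\le-\varepsilon .$$
For fixed $s$, the values $\lambda(s,e-1)$ run from below $-w/2$ to above $w/2$ in steps of $2+o(1)$. The admissible $\xi$ thus form intervals of length $1-2\varepsilon$ whose left ends are $2+o(1)$ apart. Hence $s$ is suitable with probability at least $\frac12-\varepsilon-o(1)$.

For a suitable $s$ and its $e$, the ratios above give
$$Mb(s,e-1)\le2\delta^{\varepsilon},\qquad Mb(s-1,e-1)\ge\tfrac12\delta^{-\varepsilon},\qquad Mb(s+1,e)\ge\tfrac12\delta^{-\varepsilon}. \tag{8}$$

**Three events for each half.** All but $o(2^n)$ sets $L$ of variables satisfy $\bigl||L_h|-n/4\bigr|\le w/2$ for both $h$. Fix such an $L$ and a value of $\xi$ for which $s=|L|$ is suitable. Fix $h$ and put $t=|L_h|$, so that $|K_h(t)|=s$. Consider the following events.

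1. $g_h(t)\ge e$.
2. Some $A^-\in\mathcal A_h$ has $|A^-\cap K_h(t-1)|=e-1$ and $|A^-\cap D_h(t-1)|\le c$.
3. Some $A^+\in\mathcal A_h$ has $|A^+\cap K_h(t+1)|=e$ and $|A^+\cap D_h(t+1)|\le c$.

By (6) and (8), the first event fails with probability at most $4\delta^\varepsilon$. By (7) and (8), each of the others fails with probability at most $\exp(-\delta^{-\varepsilon}/8)$. So all three hold for both halves with probability $1-o(1)$. Assume that they do, and put $d=e-c$. For large $n$ we have $1<d<|L|$.

**Validity.** We have $\deg_{C_h(k)}(L_h)=\max(0,t-k)$. Since $g_h$ grows in steps of 0 or 1,
$$\max(0,t-k)+g_h(k)\ge g_h(t)\ge e$$
for every $k$. By (4), the clause $L\ge d$ is valid.

**Primality.** Call a solution $\alpha$ *tight* if $\alpha(L)=d$. For each $h$ the proof of Lemma 4.2 yields two families of tight solutions.

- In $F(h,A^-,t-1)$, fix an optimal assignment to the other half, which has $d-1$ ones in $L\setminus L_h$. Set any one variable of $L_h$ to 1 and the rest of $L_h$ to 0. Set $V_h\setminus L$ to 1.
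- In $F(h,A^+,t+1)$, fix an optimal assignment to the other half, which has $d$ ones in $L\setminus L_h$. Set $L_h$ to 0. Set $V_h\setminus L$ to 1, with at most one freely chosen exception.

The first family proves condition [a] of Lemma 2.1 for the variables in $V_h$. The second proves condition [b] for them. So $L\ge d$ is prime.

**The facet property.** Let $\sum_Xu_XX=u_0$ hold for all tight solutions. The second family shows that $u_X=0$ outside $L$. The first shows that $u_X$ has a common value $u_h$ on $L_h$. Comparing the two families for $h=1$ gives $u_1+(d-1)u_2=du_2$, so $u_1=u_2$.

The equation is therefore a multiple of $\sum_{X\in L}X=d$, and the tight solutions affinely span this hyperplane. The all-ones assignment is a solution outside it. Hence $\operatorname{conv}(F)$ is full-dimensional and $L\ge d$ defines a facet.

The expected number of such $L$ is at least $(\frac12-\varepsilon-o(1))2^n$, and some outcome attains the expectation. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

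One might hope to store fewer constraints by deciding entailment with linear programming instead of domination. This does not help in the worst case.

**Corollary 5.2** *Let $F$ be one of the sets constructed in Theorem 5.1. Suppose that a finite system of linear inequalities is valid for $F$ and implies, over the reals, every valid extended clause. Then it has at least $(1-o(1))2^{n-1}$ members.*

PROOF: The system defines a polyhedron containing $\operatorname{conv}(F)$. Each clause counted in the theorem is valid for this polyhedron and is tight at $n$ affinely independent points of it. It thus defines a facet, and a positive multiple of it occurs in the system. ∎

## 6 Finite Domains

### 6.1 Linear Counters

The counter of Sect. 5 ignores negative literals. With at least three values per variable, there is a counter that sees every literal.

It rests on the fact that a constant fraction of all $t$-tuples in $\mathbb F_Q^t$ are bases, although no hyperplane contains a basis. Ellis, Ivan and Leader [EIL24] used families of bases for Turán problems in the hypercube, and we borrow this idea. We combine it with the fact that $Q+1$ hyperplanes can cover the space.

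Let $Q\le q-1$ be a prime power. Map the $q$ values onto the $Q+1$ pairs $(0,1)$ and $(1,y)$, $y\in\mathbb F_Q$. For every variable $X$ choose independent uniform vectors $v_X,v'_X\in\mathbb F_Q^n$. If the value $a$ has the pair $(x,y)$, put
$$v(X\ne a):=xv_X+yv_X'.$$
The vectors of any literal set are independent and uniform.

For $u\in\mathbb F_Q^n$, call the value $a$ of $X$ *admissible* if $u\cdot v(X\ne a)=0$. Every variable has an admissible value, because the equation $x(u\cdot v_X)+y(u\cdot v'_X)=0$ has a nonzero solution $(x,y)$.

Let $U_k$ be the set of nonzero vectors supported on the first $k$ coordinates. Let $C(k)$ consist of the assignments all of whose values are admissible for one common $u\in U_k$. The literal $X\ne a$ can be falsified under $u$ exactly when $a$ is admissible. Therefore
$$\deg_{C(k)}(L)=\min_{u\in U_k}\bigl|\{\ell\in L:u\cdot v(\ell)\ne0\}\bigr| . \tag{9}$$

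Call a literal set of size $t$ *basic* if its vectors, cut to their first $t$ coordinates, form a basis of $\mathbb F_Q^t$. This has probability at least
$$\gamma_Q:=\prod_{i\ge1}(1-Q^{-i})>\tfrac14 .$$

**Lemma 6.1** *A basic set $L$ of size $t$ is a prime implicate of $C(t)$. If $Q=2$ and $\ell$ is a literal on a new variable, then $\deg_{C(t)}(L+\ell)=1$ unless the cut vector of $\ell$ is the sum of the whole basis.*

PROOF: No $u\in U_t$ is orthogonal to the whole basis, so the degree of $L$ is positive. Each vector of the dual basis is orthogonal to all basis vectors but one. Hence $L$ has degree 1, and removing any literal gives degree 0. If the cut vector of $\ell$ has a zero coordinate in the basis, then the corresponding dual vector is orthogonal to it as well. ∎

### 6.2 Prime Implicates

**Theorem 6.2** *For $q\ge3$ and every prime power $Q\le q-1$,*
$$\gamma_QW_q(n)\le P_q(n)\le W_q(n).$$
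*In particular, $P_q(n)=\Theta((q+1)^n/\sqrt n)$ for fixed $q\ge3$.*

PROOF: Let $t$ attain the maximum in (2). The expected number of basic sets of size $t$ is at least $\gamma_QW_q(n)$, so Lemma 6.1 gives the lower bound.

The upper bound is Lubell's chain argument [Lub66]. Let $p_k$ be the fraction of the literal sets of size $k$ that are prime implicates. Order the variables at random and choose a random literal for each. At most one prefix of this sequence is a prime implicate. Hence $\sum_kp_k\le1$, and $\sum_kp_k\binom nkq^k\le W_q(n)$. ∎

The ratio of the two bounds tends to 1 as $q$ grows, because $Q$ can then be taken large.

**Example 6.3** Let $q=3$ and $Q=2$. Give two variables $X,Y$ the same vectors $(1,0)$ and $(0,1)$. Each nonzero $u$ admits exactly one value, the same for both variables. So $C(2)$ is the constraint $X=Y$. Its prime implicates are the six basic sets $\{X\ne a,\ Y\ne b\}$ with $a\ne b$.

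### 6.3 Prime Extended Clauses

**Theorem 6.4** *For fixed $q\ge3$ we have $E_q(n)=\Omega((q+1)^n/\log n)$ and $E_q(n)\le(q+1)^n$.*

PROOF: A literal set carries at most one prime clause, which gives the upper bound.

For the lower bound we use Definition 4.1. Let $C_h(k)$ be the linear counter on $V_h$ with $Q=2$, and choose the nested sets $D_h(k)$ arbitrarily. A pattern selects each variable with probability $1/20$ and then one of its literals uniformly. Thus $p=1/(20q)$. Put
$$s_0=\Bigl\lfloor\frac{qn}{q+1}\Bigr\rfloor,\quad e_0=\lfloor n^{3/4}\rfloor,\quad c=\lfloor3e_0/4\rfloor,\quad J=\lceil2\log_2n\rceil .$$
Let $\mathcal A_1,\mathcal A_2$ be independent lists of $M=\lfloor1/b(s_0,e_0)\rfloor$ patterns each.

**Suitable sizes.** For $s-s_0$ and $e-e_0$ of order at most $\sqrt n$, the ratios in (5) are $1-p+o(1)$ and $\Theta(n^{1/4})$. Call $(s,e)$ *suitable* if $\frac12\le Mb(s,e)\le1$. The pair $(s_0,e_0)$ is suitable.

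From a suitable pair we obtain another by raising $e$ by one and then raising $s$ until $Mb(s,e)\le1$. This increases $s$ by at least 1 and at most $O(\log n)$. So $\Omega(\sqrt n/\log n)$ sizes in $[s_0,s_0+\sqrt n]$ occur in suitable pairs.

Each of these sizes has $\Omega((q+1)^n/\sqrt n)$ literal sets. Almost all of them satisfy $\bigl||L_1|-|L_2|\bigr|\le n^{2/3}$. It suffices to show that each such $L$ carries a prime clause with probability bounded away from zero.

**Four events for each half.** Fix $L$, its pair $(s,e)$ and $h$, and put $t=|L_h|$. Consider the following events.

1. Exactly one pattern $A$ in $\mathcal A_h$ has $|A\cap K_h(t)|\le e$. It satisfies $|A\cap K_h(t)|=e$, $|A\cap D_h(t)|\le c$ and $|A\cap K_h(t+1)|=e+1$.
2. For all integers $a\ge0$ and all indices $k>t-(a+1)J$, we have $g_h(k)\ge e-a$.
3. The set $L_h$ is basic, and $\deg_{C_h(t)}(L_h+\ell)=1$ for all literals $\ell$ on further variables of $V_h$.
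4. For all integers $a\ge1$ with $t-aJ\ge1$, we have $\deg_{C_h(t-aJ)}(L_h)\ge a+1$.

Write $b=b(s,e)$. By (6) and (7), for large $n$ the first event has probability at least
$$M\cdot\frac b4\cdot p\cdot(1-2b)^{M-1}\ge\frac p{100}.$$

For the second event it suffices to test the smallest $k$ for each $a$. Deleting $j$ literals from a set $K$ multiplies the probability of any event $|A\cap K|\le e'$ by at most $(1-p)^{-j}$. Also $(1-p)^{-J}=O(n^{0.05})$, since $p\le1/60$. By (5) and (6), the failure probability is at most
$$\sum_{a\ge0}2Mb\cdot\bigl(O(n^{0.05})\,O(n^{-1/4})\bigr)^{a+1}=o(1).$$

By Lemma 6.1 the third event has probability at least $\frac14-qn2^{-t}$.

For a fixed $u\ne0$, the products $u\cdot v(\ell)$ with $\ell\in L_h$ are independent fair bits. By (9), the fourth event fails with probability at most
$$\sum_{a\ge1}2^{t-aJ}(t+1)^a2^{-t}\le\sum_{a\ge1}n^{-a}=o(1).$$

The vectors are independent of the patterns, and the two halves use independent vectors and lists. So all events hold for both halves with probability at least $(p/500)^2$ for large $n$.

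**Primality.** Assume these events and put $d=e+1-c$.

For $k>t$, the first event gives $g_h(k)\ge e+1$. For $k\le t$, put $a=\lfloor(t-k)/J\rfloor$. The degree (9) does not increase with $k$, so the last two events give $\deg_{C_h(k)}(L_h)\ge a+1$. The second event gives $g_h(k)\ge e-a$. By (4), the clause $L\ge d$ is valid.

Now apply (3) to $F(h,A,t)$, with $A$ from the first event. By Lemma 6.1 and the third event, $L$ has degree $d$ there. Removing a literal of $L_h$ gives degree $d-1$, and adding a literal on $V_h$ keeps degree $d$. This holds for both halves, so $L\ge d$ is prime by Lemma 2.1. ∎

## 7 Arbitrary 0-1 Constraints

Two hyperplanes do not cover a vector space, so Sect. 6 does not extend to $q=2$. We can still show that the worst case is larger for extended clauses than for classical ones, already for two inequalities.

**Proposition 7.1** *There are two linear 0-1 inequalities in $n$ variables whose joint solved form has $(\frac{\sqrt3}2+o(1))3^n/\sqrt{\pi n}$ members.*

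PROOF: Write $X_2+\dots+X_n=(n-1)X_1$ as two inequalities. The solutions are the all-zeros and the all-ones assignment. A literal set with $i$ positive and $j$ negative literals has degree $\min(i,j)$. By Lemma 2.1 it carries a prime clause exactly when $i=j\ge1$.

The count is the central coefficient of $(1+x+x^2)^n$, minus one. The local central limit theorem gives the stated value. ∎

**Proposition 7.2** *We have $P_2(n)\le\frac12W_2(n)=(\frac34+o(1))3^n/\sqrt{\pi n}$.*

PROOF: Use the random sequence and the fractions $p_k$ from the proof of Theorem 6.2. Let $T_k$ be the event that the prefix of length $k$ is a prime implicate, either as it stands or with its last literal negated. The two versions cannot both be prime implicates, as resolution shows. Hence $\Pr[T_k]=2p_k$.

Suppose that $T_k$ and $T_l$ hold with $k<l$, through prime implicates $K$ and $K'$. Then $K'$ contains either $K$, or $K$ with its last literal $\ell$ negated. In the first case $K'$ is not minimal. In the second, resolution shows that $K'-\overline\ell$ is valid, so again $K'$ is not minimal.

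The events $T_k$ are therefore disjoint, and $\sum_kp_k\le\frac12$. ∎

Since $\sqrt3/2>3/4$, we get $E_2(n)>P_2(n)$ for large $n$. The two quantities are also related in the other direction.

**Proposition 7.3** *We have $E_2(n)\le(2\sqrt{n\ln n}+1)P_2(n)+2\cdot3^n/n^2$.*

PROOF: Let $F'$ consist of the assignments within Hamming distance $d-1$ of $F$. Then $\deg_{F'}(L)=\max(0,\deg_F(L)-d+1)$. So each prime clause $L\ge d$ of $F$ gives a prime implicate of $F'$, and there are at most $P_2(n)$ of them for each $d$.

A uniform literal set consists of $n$ independent choices, and changing one choice changes the degree by at most 1. By McDiarmid's inequality [McD89], the degree deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/n)$. Take $x=\sqrt{n\ln n}$. ∎

Thus, if the classical lower bound $\Omega(3^n/n)$ has the right order, Prop. 7.1 is optimal within a factor $O(\sqrt{\log n})$.

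## 8 Recognizing Solved Forms

A satisfiable set $S$ of extended clauses over 0-1 variables is *prime* if every valid extended clause is dominated by a member of $S$. Equivalently, $S$ contains its solved form. For classical clauses the corresponding property is decided in polynomial time by checking all resolvents.

**Theorem 8.1** *Deciding whether a set of extended clauses over 0-1 variables is satisfiable and prime is coNP-complete. It remains so for satisfiable sets with only positive literals.*

PROOF: Let $h(L)$ be the maximum of 0 and of the numbers $e-|K\setminus L|$ for the clauses $K\ge e$ in $S$. If $S$ has a nonempty solution set $F$, then $h\le\deg_F$. By (1), $S$ is prime exactly when $h=\deg_F$.

**Membership.** The following conditions are a local form of the two rules of generalized resolution [Hoo92].

- For every $L$ and every new variable $X$, we have $\min(h(L+X),h(L+\overline X))=h(L)$.
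- For every $L$ with $h(L)\ge1$, some $\ell\in L$ has $h(L-\ell)<h(L)$.

The function $\deg_F$ satisfies both, as one sees from a minimizing assignment.

Conversely, assume both conditions. If $h(L)=0$, the first lets us extend $L$ to a set $L^*$ on all variables with $h(L^*)=0$. The assignment $\alpha$ falsifying $L^*$ has $\alpha(K)=|K\setminus L^*|\ge e$ for every clause of $S$. So it is a solution with $\alpha(L)=0$. Taking $L=\emptyset$ shows that $S$ is satisfiable. The second condition now gives $\deg_F(L)\le h(L)$, by induction on $h(L)$.

A violation of either condition can be checked in polynomial time, so the problem is in coNP.

**Hardness.** It is NP-complete to decide whether a graph $(V,E)$ has a maximal independent set with at most $d$ vertices [GJ79, GT2]. We may assume $1\le d\le|V|-2$. Regard the vertices as variables and put
$$S=\{V\ge d+1\}\cup\{V\setminus e\ge d: e\in E\}.$$
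An assignment is a solution if and only if it has at least $d+2$ ones, or its ones form an independent set of size $d+1$. The solution set is nonempty and monotone, so only positive literal sets matter.

Let $L=V\setminus T$. If $|T|\ge d+2$, then $h(L)=\deg_F(L)=0$. Otherwise:

- $\deg_F(L)=d+1-|T|$ if $T$ lies in an independent set of size $d+1$, and $\deg_F(L)=d+2-|T|$ if not.
- $h(L)=d+1-|T|$ if $T$ is independent, and $h(L)=d+2-|T|$ if not.

Hence $S$ is prime exactly when every independent set with at most $d$ vertices extends to one with $d+1$ vertices. This says that no maximal independent set has at most $d$ vertices. ∎

**Example 8.2** For the path with edges $AB$ and $BC$ and for $d=1$, we obtain $S=\{A+B+C\ge2,\ C\ge1,\ A\ge1\}$. The maximal independent set $\{B\}$ corresponds to the missing prime clause $A+C\ge2$.

**Corollary 8.3** *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes the solved form of a satisfiable set of positive extended clauses in time polynomial in the sizes of its input and output.*

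PROOF: Run such an algorithm for the time it is allowed when the output is no larger than $S$. The set $S$ is prime if and only if the algorithm halts within this time and outputs a subset of $S$. ∎

## 9 Conclusion

For monotone constraints the solved form can contain a clause for asymptotically half of all sets of variables, and these clauses can all define facets. For domains with at least three values, the antichain bound on prime implicates has the right order, and the maximum size of the solved form is known within a logarithmic factor. Recognizing a solved form is coNP-complete, although domination between two extended clauses is easy.

The order of $E_2(n)$ remains open, as does the original problem of Chandra and Markowsky. By Prop. 7.3, a lower bound on $E_2(n)$ growing faster than $3^n\sqrt{(\log n)/n}$ would also improve their lower bound. For $q\ge3$ we do not know whether the factor $\log n$ in Theorem 6.4 can be removed.
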